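\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Shape-Adaptive Regional Quantile Screening at the Exact Minimax Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regional quantile screening ranks covariates by marginal quantile coefficients, fitted as splines over an interval of quantile levels. Lee, Zhang, Hong and Weng (2025) proved its sure screening property for bounded covariates and signals of order $n^{-\gamma}$ with $\gamma<d/(2d+1)$, where $d$ is the smoothness of the coefficients. We extend this to every $\gamma<1/2$, for any sufficiently fine knots and without a smoothness assumption. After clipping, the covariates need only have uniformly integrable squares. We then consider keeping $s_n$ active covariates in a list of size $d_n$ when $\log p=o(n)$. The exact minimax signal boundary is $\sigma\{\sqrt{2\log s_n}+\sqrt{2\log(p/d_n)}\}/\sqrt n$, with an explicit constant $\sigma$ for each $L^q$ measure of the signal. A single studentized ranking attains all these boundaries. Near independence it also attains the boundary for each smooth shape of the effect, below which even a rule that knows the shape fails with probability tending to one.
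\end{abstract}

\section{Introduction}

A genomic feature may influence only part of the distribution of an outcome. This led \citet{lee2025} to search about 11,500 methylation sites, in a few hundred tumors, for associations with low, moderate or high activity of the LINE-1 retrotransposon. Their analysis first shortens the list of sites by a regional quantile screening step, called rqSIS, and then applies a knockoff filter. A site dropped in the first step cannot be recovered. It is therefore important to know how weak an effect that step can retain, and whether another rule could retain a weaker one.

Theorem 1 of \citet{lee2025} gives a partial answer. It shows that rqSIS with $N$ basis functions keeps all active covariates whose integrated marginal signal is of order $n^{-\gamma}$. The proof balances an approximation error $N^{-d}$ against a stochastic error $(N\log n/n)^{1/2}$, which forces $\gamma<d/(2d+1)$. The active covariates must be bounded. The number of retained covariates is not controlled, so the theorem does not cover the rule used in practice, which keeps the top $d_n$.

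Sure screening was introduced by \citet{fanlv}, and \citet{fansong} bounded the retained set through the largest eigenvalue of the design covariance. Screening at one quantile level was studied by \citet{he2013} and \citet{ma2017}. Dependence measures that aggregate over levels appear in \citet{xu2017}, \citet{zhu2018} and \citet{cui}. Recently, \citet{cheng2026} obtained sure screening for a copula divergence of order $n^{-\kappa}$, $\kappa<1/2$, without moment conditions; that measure concerns the whole distribution of the response. \citet{zhu2026} proved a minimax lower bound for lists of a given size, up to constants, in continuous-time regression. Exact selection boundaries of the form $\sqrt{2\log s}+\sqrt{2\log p}$ are known in Gaussian models with scalar effects \citep{genovese,butucea}. On the estimation side, \citet{volgushev} showed that projecting a computed quantile process onto splines preserves its limit law, and \citet{hao} derived a Bahadur representation for a penalized integrated check loss. To our knowledge, no published result gives an exact screening boundary over a quantile region, where each effect is an unknown function.

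We make three contributions. First, we show that the stochastic error of the spline estimator does not grow with $N$, even at exponentially small probability levels. This gives a sure screening theorem that contains that of \citet{lee2025}, reaches every $\gamma<1/2$ and bounds the retained set. Second, we find the exact boundary for lists of size $d_n$. In particular, rqSIS is minimax optimal, constant included, when the signal is measured in $L^2$. Third, we construct a studentized ranking that adapts to the shape of the effect, and prove a matching lower bound for each smooth shape.

Section \ref{sec:main} states the procedures and theorems. Section \ref{sec:ex} evaluates the boundaries in two examples, and Section \ref{sec:con} discusses their scope. All proofs are in Section \ref{sec:sup}.

We write $|\cdot|$ for the Euclidean norm, the cardinality of a finite set or the length of an interval, and $|\cdot|_1$ for the $\ell_1$ norm. The vectors $e_1,e_2$ are the standard basis of $\R^2$. Clipping is denoted by $[x]_c=(-c)\vee(x\wedge c)$. We put $\psi_\tau(u)=\tau-\one(u\le0)$ and $\rho_\tau(u)=u\psi_\tau(u)$. The letter $D$ denotes constants that do not depend on $n$ or $j$ and may change between occurrences.

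\section{Feature Screening and Its Limits for Regional Quantile Regression}\label{sec:main}

We observe $n$ independent copies of $(\mathbf x,y)\in\R^p\times\R$, whose law may depend on $n$. For a fixed interval $\Delta=[\Delta_l,\Delta_u]\subset(0,1)$, the model is
\begin{equation}\label{model}
Q_{y|\mathbf x}(\tau)=\alpha^*(\tau)+\mathbf x^T\boldsymbol\beta^*(\tau),\qquad\tau\in\Delta .
\end{equation}
The active set is $\M(\Delta)=\{j:\beta_j^*\not\equiv0\text{ on }\Delta\}$. As in \citet{lee2025}, we assume $|\M(\Delta)|\le n$, $\E x_j=0$ and $\E x_j^2=1$. Let $\Sigma=\E\mathbf x\mathbf x^T$ and $z_j=(1,x_j)^T$. The marginal coefficients are
\[
\theta_j(\tau)=(g_j(\tau),f_j(\tau))^T\in\argmin_{\theta\in\R^2}\E\{\rho_\tau(y-z_j^T\theta)-\rho_\tau(y)\}.
\]
The marginal linear models need not be correct, and $y$ need not have any moment.

\subsection{Sure Screening with Any Number of Knots}

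Let $\tau_\ell=\Delta_l+\ell|\Delta|/(L+1)$ for $1\le\ell\le L$. For a function $f$ on $\Delta$, put
\[
\|f\|_q=\Big(\frac1L\sum_{\ell=1}^L|f(\tau_\ell)|^q\Big)^{1/q},\qquad\|f\|_\infty=\max_\ell|f(\tau_\ell)|.
\]
Let $\mathcal S$ be the space of splines of a fixed degree $k$ on a partition $\Delta_l=\xi_0<\dots<\xi_{L_0}=\Delta_u$. Its dimension is $N=k+L_0$, and its mesh is $h_n=\max_i(\xi_i-\xi_{i-1})$. Choose a sequence $t_n$ with
\[
\log n\le t_n=o(n),\qquad\text{and put}\qquad r_n=\sqrt{t_n/n}.
\]
The main choice is $t_n=\log p$. With $\tilde z_{ij}=(1,[x_{ij}]_{1/r_n})^T$, take any minimizer
\begin{equation}\label{est}
\hat\theta_j=(\hat g_j,\hat f_j)^T\in\argmin_{\theta\in\mathcal S^2}\sum_{\ell=1}^L\sum_{i=1}^n\rho_{\tau_\ell}\big(y_i-\tilde z_{ij}^T\theta(\tau_\ell)\big),
\end{equation}
and retain $\hat\M(\Delta)=\{j:\|\hat f_j\|_2^2\ge\nu_0\}$. For bounded covariates the clipping is eventually inactive, and the procedure is exactly rqSIS. Clipping at a growing level is a familiar device for heavy tails \citep{fanwangzhu}.

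The constants and functions in the following conditions do not depend on $n$ or $j$.

\begin{condition}[\textbf{Uniform integrability}]\label{c1}
$\sup_{n,j}\E\{x_j^2\one(|x_j|>c)\}\to0$ as $c\to\infty$.
\end{condition}

\begin{condition}[\textbf{Equicontinuous density}]\label{c2}
The conditional density satisfies $p_{y|x_j}\le\bar f$ and $|p_{y|x_j}(u)-p_{y|x_j}(v)|\le\mu(|u-v|)$, where $\mu$ is bounded and nondecreasing with $\mu(0+)=0$. For all $\tau\in\Delta$, the matrix
$J_j(\tau)=\E\{z_jz_j^Tp_{y|x_j}(z_j^T\theta_j(\tau))\}$
has smallest eigenvalue at least $\underline f>0$.
\end{condition}

\begin{condition}[\textbf{Approximation}]\label{c3}
$h_n\to0$ and $a_n:=\max_j\inf_{v\in\mathcal S^2}\sup_\Delta|\theta_j-v|=o(r_n)$.
\end{condition}

\begin{condition}[\textbf{Knot allocation}]\label{c4}
$h_n\le c_1\min_i(\xi_i-\xi_{i-1})$ and $N=o(L)$.
\end{condition}

A uniformly bounded moment of any order above two implies Condition \ref{c1}. Condition \ref{c3} needs no smoothness assumption, since Lemma \ref{l:pop} gives $a_n\le(k+1)h_n/\underline f$. Thus, under Conditions \ref{c1}--\ref{c2}, the choice of $\lceil\sqrt n\rceil$ equal knot intervals and $L=n$ always satisfies Conditions \ref{c3}--\ref{c4}. No condition bounds $N$ from above in terms of $n$.

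\begin{theorem}\label{t1}
Let $\delta_n\le1$ satisfy $\delta_n/r_n\to\infty$, and let $\nu_0=c\delta_n^2$ for a fixed $c\in(0,1)$. Fix any $C>0$.
\begin{enumerate}
\item[(a)] Suppose that Conditions \ref{c1}--\ref{c3} hold for the active covariates and that $\min_{j\in\M(\Delta)}\|f_j\|_1\ge\delta_n$. Then, for all large $n$,
\[
\Pb\big(\M(\Delta)\subseteq\hat\M(\Delta)\big)\ge1-e^{-Ct_n}.
\]
\item[(b)] Suppose that Conditions \ref{c1}--\ref{c4} hold for all covariates, that $t_n\ge\log p$, and that $\min_{j\in\M(\Delta)}\|f_j\|_2\ge\delta_n$. Then, for all large $n$,
\[
\Pb\big(\M(\Delta)\subseteq\hat\M(\Delta),\ |\hat\M(\Delta)|\le D\lambda_{\max}(\Sigma)\delta_n^{-2}\big)\ge1-e^{-Ct_n}.
\]
\end{enumerate}
\end{theorem}

Part (a), whose proof works for any grid in $\Delta$, contains Theorem 1 of \citet{lee2025}. Their boundedness and density assumptions imply Conditions \ref{c1}--\ref{c2}, because a density with a bounded derivative is bounded. Their smoothness and knot assumptions give $h_n=O(1/N)$ and $a_n=O(N^{-d})$. For $\delta_n=\kappa n^{-\gamma}$, take $c=1/5$ and
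\[
r_n=\big\{\delta_n\max\big(N^{-d},\sqrt{\log n/n}\big)\big\}^{1/2}.
\]
Part (a) then applies whenever $\gamma<1/2$ and $N^{-d}n^\gamma\to0$. Their other scaling requirements, namely $Nn^{2\gamma-1}\log n\to0$, $Nn^{-1/2}\sqrt{\log n}\to0$ and $N=o(L)$, can be dropped. For Lipschitz coefficients, the range grows from $\gamma<1/3$ to $\gamma<1/2$. Part (b) adds a size bound when $\log p=o(n^{1-2\gamma})$.

\subsection{The Exact Boundary for a List of Given Size}

We turn to rules that keep the $d_n$ highest-ranked covariates, with ties broken arbitrarily. They require no knowledge of the signal strength.

\begin{condition}[\textbf{Dimension and list size}]\label{c5}
$p\ge n^{1+c_0}$ for some $c_0>0$, $t_n=\log p=o(n)$, $|\M(\Delta)|\le s_n$, and $2\le2s_n\le d_n\le n$.
\end{condition}

\begin{condition}[\textbf{Few appreciable marginal effects}]\label{c6}
For the exponent $q$ under consideration and some $\delta_n^0=o(r_n)$, at most $d_n/2$ covariates have $\|f_j\|_q>\delta_n^0$.
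\end{condition}

Condition \ref{c6} allows arbitrary dependence between covariates. The next proposition verifies it from the design alone.

\begin{proposition}\label{p1}
Under Conditions \ref{c1}--\ref{c2}, for $0<\delta\le1$,
\[
|\{j:\|f_j\|_2>\delta\}|\le\frac{D\lambda_{\max}(\Sigma)}{\delta^2},\qquad
|\{j:\|f_j\|_\infty>\delta\}|\le\frac{D\lambda_{\max}(\Sigma)\log^2(2/\delta)}{\delta^2}.
\]
\end{proposition}

Hence Condition \ref{c6} holds for $q\le2$ if $\lambda_{\max}(\Sigma)=o(d_n\log p/n)$, and for all $q$ if $\lambda_{\max}(\Sigma)\log^2n=o(d_n\log p/n)$. All boundaries below are multiples of
\[
\omega_n=\frac{\sqrt{2\log s_n}+\sqrt{2\log(p/d_n)}}{\sqrt n},
\]
which has the same order as $r_n$ under Condition \ref{c5}.

\subsubsection{Ranking by an Integrated Coefficient}

The influence function of a possibly misspecified regression quantile \citep{angrist}, and the covariance kernel of its slope component, are
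\[
Z_j(\tau)=J_j(\tau)^{-1}z_j\psi_\tau(y-z_j^T\theta_j(\tau)),\qquad K_j(\tau,\tau')=e_2^T\E\{Z_j(\tau)Z_j(\tau')^T\}e_2 .
\]
We also write $K_j$ for the $L\times L$ matrix of values on the grid. For $w\in\R^L$, put $w(f)=\sum_\ell w_\ell f(\tau_\ell)$, and define
\[
\mathcal W_q=\{w:|w(f)|\le\|f\|_q\text{ for all }f\},\qquad\sigma_{j,q}^2=\sup_{w\in\mathcal W_q}w^TK_jw .
\]
Every $w\in\mathcal W_q$ has $|w|_1\le1$, so $\sigma_{j,q}\le1/\underline f$.

\begin{theorem}\label{t2}
Let $q\in[1,\infty]$ and $\sigma,\varepsilon>0$. Assume Conditions \ref{c1}--\ref{c6}, $\max_j\sigma_{j,q}\le\sigma+o(1)$, and
\[
\min_{j\in\M(\Delta)}\|f_j\|_q\ge(1+\varepsilon)\sigma\omega_n .
\]
Then, for some $c>0$ and all large $n$, the $d_n$ covariates with the largest $\|\hat f_j\|_q$ include $\M(\Delta)$ with probability at least $1-p^{-c}$.
\end{theorem}

The case $q=2$ is the rqSIS ranking. The case $q=1$ uses the measure of signal in \citet{lee2025}, and $q=\infty$ requires a signal at only one grid level.

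\subsubsection{A Ranking That Adapts to the Shape of the Effect}

Theorem \ref{t2} is governed by the noisiest covariate and the hardest shape. To remove both losses, define for a positive semidefinite matrix $K$ and $\eta>0$ the norm
\[
\|f\|_{K,\eta}=\sup_{w\ne0}\frac{w(f)}{(w^TKw+\eta|w|_1^2)^{1/2}} .
\]
We estimate $K_j$ by a kernel sandwich of the type introduced by \citet{powell}. Let $\varrho=r_n^{1/6}$, $\bar z_{ij}=(1,[x_{ij}]_{1/\varrho})^T$ and $\hat e_{ij\ell}=y_i-\bar z_{ij}^T\hat\theta_j(\tau_\ell)$. Let $\mathcal K(v)=(1-|v|)_+$, with distribution function $\bar{\mathcal K}$. Put
\begin{equation}\label{khat}
\begin{gathered}
\hat J_{j\ell}=\frac1{n\varrho}\sum_{i=1}^n\bar z_{ij}\bar z_{ij}^T\mathcal K(\hat e_{ij\ell}/\varrho),\qquad
\hat\zeta_{ij\ell}=e_2^T\hat J_{j\ell}^{-1}\bar z_{ij}\{\tau_\ell-\bar{\mathcal K}(-\hat e_{ij\ell}/\varrho)\},\\
(\hat K_j)_{\ell m}=\frac1n\sum_{i=1}^n\hat\zeta_{ij\ell}\hat\zeta_{ijm},
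\end{gathered}
\end{equation}
using the Moore--Penrose inverse if necessary. The score is $\hat W_j=\|\hat f_j\|_{\hat K_j,\eta}$.

\begin{theorem}\label{t3}
Fix $\eta,\varepsilon>0$. Assume Conditions \ref{c1}--\ref{c6} with $q=\infty$, and
\[
\min_{j\in\M(\Delta)}\|f_j\|_{K_j,\eta}\ge(1+\varepsilon)\omega_n .
\]
Then, for some $c>0$ and all large $n$, the $d_n$ covariates with the largest $\hat W_j$ include $\M(\Delta)$ with probability at least $1-p^{-c}$. Moreover, there is a sequence $\eta_n\to0$, depending only on the constants, moduli and sequences in the conditions, such that the probability tends to one when $\eta$ is replaced by $\eta_n$ in the score and in the hypothesis.
\end{theorem}

Restricting the supremum to $\mathcal W_q$ gives
\[
\|f_j\|_{K_j,\eta}\ge\sup_{1\le q\le\infty}\frac{\|f_j\|_q}{(\sigma_{j,q}^2+\eta)^{1/2}} .
\]
With $\eta_n$, one ranking therefore attains the bounds of Theorem \ref{t2} for all $q$. Each active covariate may use its own exponent and its own variance.

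\subsubsection{A Matching Lower Bound}

Let $F$ be a distribution function on $\R$ whose density is positive and infinitely differentiable with bounded first derivative, and let $Q=F^{-1}$. If $y\sim F$ is independent of $x_j$, then $K_j$ equals
\[
K_F(\tau,\tau')=(\tau\wedge\tau'-\tau\tau')Q'(\tau)Q'(\tau').
\]
For a nonzero shape $\phi\in C^\infty(\Delta)$, write $G=\phi/Q'$ and define
\[
I_F(\phi)^2=\frac{G(\Delta_l)^2}{\Delta_l}+\int_\Delta G'(\tau)^2d\tau+\frac{G(\Delta_u)^2}{1-\Delta_u},\qquad
\sigma_q(F)=\sup_\phi\frac{\|\phi\|_{L^q}}{I_F(\phi)} .
\]
Here $L^q$ refers to the uniform probability measure on $\Delta$.

\begin{proposition}\label{p2}
If $L\to\infty$ and $K_j\to K_F$ uniformly, then
\[
\sigma_{j,q}\to\sigma_q(F),\qquad\lim_{\eta\downarrow0}\liminf_{n\to\infty}\|\phi\|_{K_j,\eta}\ge I_F(\phi).
\]
Furthermore, $\sigma_1(F)^2=\Var(\tilde y)/|\Delta|^2$, where $\tilde y$ is $y\sim F$ winsorized at $Q(\Delta_l)$ and $Q(\Delta_u)$. The constant $\sigma_2(F)^2$ is the largest eigenvalue of the operator with kernel $K_F$ on $L^2$, and $\sigma_\infty(F)^2=\max_\Delta\tau(1-\tau)Q'(\tau)^2$.
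\end{proposition}

\begin{theorem}\label{t4}
Let $F$ and $\phi$ be as above, let $p,s_n,d_n$ satisfy Condition \ref{c5}, and put $b_n=A\omega_n/I_F(\phi)$ for a constant $A>0$. For large $n$ there is a finite family $\mathcal P_n$ of laws with the following properties.
\begin{enumerate}
\item[(a)] The covariates take the values $\pm1$, and $\lambda_{\max}(\Sigma)\le2$. Model \eqref{model} holds with $\alpha^*=Q$, at most $s_n$ active covariates, and $\beta_j^*=b_n\phi$ for each of them. The inactive covariates are independent of $y$, so Condition \ref{c6} holds with $\delta_n^0=0$. Conditions \ref{c1}--\ref{c2} hold with constants depending only on $F$ and $\Delta$. Uniformly, $K_j\to K_F$ for all $j$, and $f_j=b_n\phi+o(b_n)$ for active $j$.
\item[(b)] If $A>1$ and Conditions \ref{c3}--\ref{c4} hold, the ranking of Theorem \ref{t3} retains $\M(\Delta)$ with probability tending to one, uniformly over $\mathcal P_n$. Here one may use $\eta_n$ or any sufficiently small fixed $\eta$.
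\item[(c)] If $A<1$, every rule $\hat\M$ with $|\hat\M|\le d_n$ satisfies
\[
\min_{P\in\mathcal P_n}\Pb_P\big(\M(\Delta)\subseteq\hat\M\big)\to0,
\]
even if the rule is randomized and knows $F$, $\phi$ and $b_n$.
\end{enumerate}
\end{theorem}

Thus $\omega_n/I_F(\phi)$ is the exact critical amplitude for the shape $\phi$, and not knowing the shape costs nothing to first order. This parallels the universal tests of \citet{hoeffding}, which lose nothing in the error exponent by not knowing the alternative. Choosing the hardest shape gives the minimax statement.

\begin{corollary}\label{cor}
For every such $F$, every $q\in[1,\infty]$ and every $\varepsilon\in(0,1)$, there are families on which all rules fail as in Theorem \ref{t4}(c), and which satisfy the assumptions of Theorem \ref{t2} with $\sigma=\sigma_q(F)$ and with $1-\varepsilon$ in place of $1+\varepsilon$.
\end{corollary}

Rescaling $F$ produces any $\sigma>0$. The boundary $\sigma\omega_n$ in Theorem \ref{t2} therefore cannot be lowered by any constant factor, for any procedure.

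\subsection{The Procedure Step by Step}

\begin{enumerate}
\item Put $r_n=\sqrt{\log p/n}$ and choose the knots and the grid. The choice $L_0=\lceil\sqrt n\rceil$, $L=n$ with equal spacing is always valid; fewer knots suffice for smoother coefficients.
\item For each $j$, solve the linear program \eqref{est} and compute $\hat K_j$ by \eqref{khat}.
\item Solve the convex program $\hat W_j^{-2}=\min\{w^T\hat K_jw+\eta|w|_1^2:w(\hat f_j)=1\}$. Set $\hat W_j=0$ if $\|\hat f_j\|_\infty=0$.
\item Keep the $d_n$ covariates with the largest $\hat W_j$.
\end{enumerate}

\section{Analytical Examples}\label{sec:ex}

Take $\Delta=[0.05,0.95]$, and let $F$ have density one on $Q(\Delta)$. Proposition \ref{p2} gives $\sigma_1(F)^2=0.1$ and $\sigma_\infty(F)^2=0.25$. For $q=2$, the extremal shape is $\cos\{v(\tau-1/2)\}$, where $v\approx3.144$ is the least positive root of $v\tan(0.45v)=20$. Hence $\sigma_2(F)^2=1/(0.9v^2)\approx0.112$.

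\begin{itemize}
\item Example 1 (a scale effect). For $\phi(\tau)=\tau-1/2$, we have $I_F(\phi)^2=9$ and $\|\phi\|_{L^2}^2=0.0675$. The critical squared $L^2$ signal is $0.0075\,\omega_n^2$. This is about 15 times smaller than the level $0.112\,\omega_n^2$ required by Theorem \ref{t2}, and the studentized ranking attains it.
\item Example 2 (a localized effect). Let $\phi(\tau)=\phi_0((\tau-\tau_0)/h)$, where $\phi_0\in C_c^\infty(0,1)$ is nonzero and $[\tau_0,\tau_0+h]\subset\Delta$ is fixed. Then $I_F(\phi)$ is proportional to $h^{-1/2}$, and $\|\phi\|_{L^1}$ is proportional to $h$. The critical $L^1$ signal is proportional to $h^{3/2}\omega_n$, an arbitrarily small fraction of the worst-case boundary.
\end{itemize}

\section{Concluding Remarks}\label{sec:con}

Once the knots are fine enough, their number has no first-order effect on regional quantile screening. The weakest effect that can be retained is determined by $\omega_n$ and the covariance of the regression quantile process. Like the theorem they improve, our upper bounds require a marginal signal. The lower bound uses laws near independence; we do not claim optimality separately at every kernel $K_j$. The results are asymptotic, and the sequence $\eta_n$ is not explicit, although every fixed $\eta$ has the stated guarantee. We have not studied numerical performance or the subsequent knockoff stage.

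\section{Supplementary Materials}\label{sec:sup}

\subsection{Proofs of Theorems \ref{t1}--\ref{t3}}

We write $r=r_n$, $t=t_n$, and omit $j$ when one covariate is considered. The sample average is $\E_n$. All bounds are uniform in $j$ and in the laws satisfying the conditions with given constants, moduli and sequences.

Write $X_n=o_e(c_n)$ if, for all $\epsilon,C>0$, we have $\Pb(|X_n|>\epsilon c_n)\le e^{-Ct}$ for large $n$. Write $X_n=O_e(c_n)$ if, for every $C$, this holds for some finite $\epsilon$. The usual rules for sums and products apply. A maximum of $e^{O(t)}$ variables that satisfy one of these bounds uniformly satisfies the same bound. Since $t\ge\log n$, this covers polynomially many variables.

Let $\mathcal T\subset\Delta$ be an $n^{-2}$-net with $O(n^2)$ points, and let $\pi\tau$ be a point of $\mathcal T$ nearest to $\tau$. Define
\begin{gather*}
\tilde Z(\tau)=J(\tau)^{-1}\tilde z\,\psi_\tau(y-\tilde z^T\theta(\tau)),\qquad U(\tau)=\E_n\tilde Z(\pi\tau),\qquad J_\tau=J(\pi\tau),\\
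M_\tau(u)=\E_n\big[\rho_\tau(y-\tilde z^T\{\theta(\tau)+u\})-\rho_\tau(y-\tilde z^T\theta(\tau))\big].
\end{gather*}
Because $\E zz^T$ is the identity, the eigenvalues of $J_\tau$ lie in $[\underline f,\bar f]$. Let $B_1,\dots,B_N$ be the normalized B-splines with boundary knots of multiplicity $k+1$. They are nonnegative and sum to one. With $I_1,\dots,I_{L_0}$ denoting the knot intervals, taken disjoint, $B_m$ is supported on the intervals $I_i$ with $m-k\le i\le m$.

\begin{proof}[Proof of Theorem \ref{t1}]
For (a), Lemma \ref{l:dev} and $|\M(\Delta)|\le n$ give
$\max_{j\in\M(\Delta)}\|\hat f_j-f_j\|_1=O_e(r)=o_e(\delta_n)$.
With probability at least $1-e^{-Ct}$, all active $j$ therefore satisfy $\|\hat f_j\|_2\ge\|\hat f_j\|_1\ge\sqrt c\,\delta_n$.

For (b), $p\le e^t$ gives $\max_{j\le p}\|\hat f_j-f_j\|_2=o_e(\delta_n)$. With the stated probability, all active covariates are retained and every retained covariate has $\|f_j\|_2>\sqrt c\,\delta_n/2$. Proposition \ref{p1} bounds their number.
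\end{proof}

\begin{proof}[Proof of Theorems \ref{t2} and \ref{t3}]
Let $\|\cdot\|_{(j)}$ be $\|\cdot\|_q/\sigma$ for Theorem \ref{t2}, and $\|\cdot\|_{K_j,\eta}$ for Theorem \ref{t3}. Then $\|f\|_{(j)}=\sup_{w\in\mathcal W}w(f)$, where
\[
\mathcal W=\mathcal W_q/\sigma\qquad\text{or}\qquad\mathcal W=\{w:w^TK_jw+\eta|w|_1^2\le1\},
\]
respectively. Lemma \ref{l:dev} applies to both sets. As $\omega_n\asymp r$, there is $c>0$ such that
\begin{equation}\label{tail}
\Pb\big(\|\hat f_j-f_j\|_{(j)}\ge\sqrt{2u/n}+\varepsilon\omega_n/5\big)\le e^{-u}p^{-c},\qquad0\le u\le\log p .
\end{equation}
Put $v_n=\sqrt{2\log(p/d_n)/n}$. Taking $u=\log s_n$ shows that, with probability at least $1-p^{-c}$, every active covariate has
\[
\|\hat f_j\|_{(j)}>v_n+4\varepsilon\omega_n/5 .
\]
By Condition \ref{c6}, all but at most $d_n/2$ covariates have $\|f_j\|_{(j)}\le\varepsilon\omega_n/5$. Apply \eqref{tail} to these with $u=\log(p/d_n)$. The expected number of them with
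\[
\|\hat f_j\|_{(j)}\ge v_n+2\varepsilon\omega_n/5
\]
is at most $d_np^{-c}$. By Markov's inequality, with probability at least $1-2p^{-c}$, at most $d_n$ covariates in total reach this level. This proves Theorem \ref{t2}, after reducing $c$.

For Theorem \ref{t3}, Lemma \ref{l:K} gives $|w^T(\hat K_j-K_j)w|\le o_e(1)|w|_1^2$ simultaneously for all $w$ and $j$. Hence $\hat W_j=\{1+o_e(1)\}\|\hat f_j\|_{(j)}$ simultaneously in $j$. Since $v_n\le\omega_n$, the ratio of the two displayed levels is bounded away from one, so their separation is preserved.

Finally, apply this result with $\eta=\varepsilon=1/m$. There are increasing integers $n_m$ such that, for $n\ge n_m$, the failure probability is at most $1/m$ for every admissible law. Take $\eta_n=1/m$ for $n_m\le n<n_{m+1}$.
\end{proof}

\begin{lemma}\label{l:dev}
Under Conditions \ref{c1}--\ref{c3}, $\|\hat\theta-\theta\|_1=O_e(r)$. If Condition \ref{c4} also holds, then $\sup_\Delta|\hat\theta-\theta|=O_e(r)$ and the following is true. Let $\mathcal W\subset\R^L$ be a nonrandom set on which $|w|_1\le D$ and $w^TKw\le1+o(1)$. For each $\epsilon>0$ there is $c>0$ such that, for large $n$ and all $0\le u\le t$,
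\[
\Pb\Big(\sup_{w\in\mathcal W}w(\hat f-f)\ge\sqrt{2u/n}+\epsilon r\Big)\le e^{-u-ct}.
\]
\end{lemma}

\begin{proof}
The two order bounds follow from Lemmas \ref{l:bah} and \ref{l:emp}.

For the last claim, split $\Delta$ into $m=\lceil\sqrt t\rceil$ equal cells and choose a point of $\mathcal T$ in each. View $w$ as a signed measure, and let $w'$ move the mass in each cell to the chosen point. By Lemmas \ref{l:bah}--\ref{l:pop} and Minkowski's inequality, uniformly over $\mathcal W$,
\[
w(\hat f-f)=w'(e_2^TU)+o_e(r),\qquad\E w'(e_2^T\tilde Z)=o(r),\qquad\E\{w'(e_2^T\tilde Z)\}^2\le1+o(1).
\]
The vectors $w'$ lie in an $\ell_1$ ball of radius $D$ in $\R^m$. They therefore contain a $1/m$-net $\mathcal N$ in the $\ell_1$ distance with $|\mathcal N|\le(1+2Dm)^m=e^{o(t)}$. Since $\sup|U|/m=o_e(r)$,
\[
\sup_{w\in\mathcal W}w(\hat f-f)\le\max_{w'\in\mathcal N}(\E_n-\E)w'(e_2^T\tilde Z)+o_e(r).
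\]
Use \eqref{chern} with $\lambda=a=\sqrt{2u/t}+\epsilon/2$. Each term in the maximum is at least $ar$ with probability at most $\exp\{-u-\epsilon^2t/8+o(t)\}$. The remainder exceeds $\epsilon r/2$ with probability at most $e^{-Ct}$, for any fixed $C$. A union bound finishes the proof.
\end{proof}

\begin{lemma}\label{l:K}
Under Conditions \ref{c1}--\ref{c4}, $\max_{\ell,m}|\hat K_{\ell m}-K(\tau_\ell,\tau_m)|=o_e(1)$.
\end{lemma}

\begin{proof}
Write $\hat K_{\ell m}=e_2^T\hat J_\ell^{-1}\hat\Omega_{\ell m}\hat J_m^{-1}e_2$, where
\[
\hat\Omega_{\ell m}=\E_n\big[\bar z\bar z^T\{\tau_\ell-\bar{\mathcal K}(-\hat e_\ell/\varrho)\}\{\tau_m-\bar{\mathcal K}(-\hat e_m/\varrho)\}\big].
\]
The summands of $\hat J_\ell$ and $\hat\Omega_{\ell m}$ are bounded by $D\varrho^{-3}$. They are Lipschitz in the levels and fitted coefficients with constant $D\varrho^{-5}$. By Lemma \ref{l:dev}, replacing each $(\tau_\ell,\hat\theta(\tau_\ell))$ by $(\pi\tau_\ell,\theta(\pi\tau_\ell))$ changes the averages by $O_e(r\varrho^{-5})=o_e(1)$.

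There remain $O(n^4)$ averages of independent variables. By Hoeffding's inequality, each entry differs from its mean by more than $\epsilon$ with probability at most $2\exp(-\epsilon^2nr/D)$. As $nr/t\to\infty$, the largest deviation is $o_e(1)$.

In the means, the event $|x|>1/\varrho$ contributes at most $D\E\{|z|^2\one(|x|>1/\varrho)\}=o(1)$. On its complement, put $e=y-z^T\theta(\tau)$. Then $\E\{\varrho^{-1}\mathcal K(e/\varrho)\mid x\}$ is within $\mu(\varrho)$ of $p_{y|x}(z^T\theta(\tau))$. Also $\bar{\mathcal K}(-e/\varrho)=\one(e\le0)$ outside an event of conditional probability at most $2\bar f\varrho$. The means are thus uniformly within $o(1)$ of the population matrices defining $K(\pi\tau_\ell,\pi\tau_m)$. The eigenvalue bound on $J$, and the equicontinuity of $K$ given by Lemma \ref{l:pop}, complete the proof.
\end{proof}

The next lemma removes the factor $\sqrt N$. We compare the estimator with a random spline that already follows the leading stochastic term. The first part uses convexity, as in \citet{pollard}. The second uses a discrete form of the hole-filling argument of \citet{widman}.

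\begin{lemma}\label{l:bah}
Under Conditions \ref{c1}--\ref{c3}, $\|\hat\theta-\theta-U\|_1=o_e(r)$. Under Conditions \ref{c1}--\ref{c4}, $\sup_\Delta|\hat\theta-\theta-U|=o_e(r)$.
\end{lemma}

\begin{proof}
Choose $v\in\mathcal S^2$ with $\sup|v-\theta|=o(r)$, and let $\bar\theta=v+\Pi U$, with $\Pi$ as in Lemma \ref{l:pop}(iii). Since $h_n\to0$, Lemma \ref{l:emp}(ii) gives $\sup|\bar\theta-\theta-U|=o_e(r)$. Define the convex functions
\[
\Lambda_\tau(u)=M_\tau(\bar\theta(\tau)-\theta(\tau)+u)-M_\tau(\bar\theta(\tau)-\theta(\tau)).
\]
Then $\Lambda_\tau(0)=0$, and $\hat u=\hat\theta-\bar\theta$ minimizes $\sum_\ell\Lambda_{\tau_\ell}(u(\tau_\ell))$ over $\mathcal S^2$. By Lemma \ref{l:emp}(iii) and $\sup|U|=O_e(r)$,
\begin{equation}\label{quad}
\chi_n^2:=r^{-2}\sup_{\tau\in\Delta,\,|u|\le r}\big|\Lambda_\tau(u)-\tfrac12u^TJ_\tau u\big|=o_e(1).
\end{equation}
Indeed, the remaining linear term is $u^TJ_\tau(\bar\theta-\theta-U)(\tau)=o_e(r^2)$.

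\emph{The $L^1$ bound.} Fix $\epsilon\in(0,1)$ and suppose $\chi_n^2\le\underline f\epsilon^2/4$. On $|u|=\epsilon r$ we have $\Lambda_\tau(u)\ge\underline f\epsilon^2r^2/4$. Convexity gives $\Lambda_\tau(u)\ge\underline f\epsilon r|u|/4$ for $|u|\ge\epsilon r$. For smaller $|u|$, \eqref{quad} gives $\Lambda_\tau(u)\ge-\underline f\epsilon^2r^2/4$. Hence, for every $u$,
\[
\Lambda_\tau(u)\ge\tfrac14\underline f\epsilon r(|u|-2\epsilon r).
\]
Averaging over the grid at $\hat u$, where the objective is nonpositive, yields $\|\hat u\|_1\le2\epsilon r$.

\emph{The uniform bound.} Let $\nu=L/L_0\to\infty$. By Condition \ref{c4}, each knot interval contains between $\nu/D$ and $D\nu$ grid points. For $u=\sum_mc_mB_m$ with $c_m\in\R^2$, put $E_i=\nu^{-1}\sum_{\tau_\ell\in I_i}|u(\tau_\ell)|^2$, and put $E_i=0$ for $i\notin\{1,\dots,L_0\}$.

Local stability of B-splines states that $|c_m|\le D\sup_{\supp B_m}|u|$, with $D$ depending only on $k$ \citep[Chapter XI]{deboor}. By Markov's polynomial inequality, a polynomial of degree at most $k$ on $I_i$ has at least half its maximal modulus on a subinterval of length $|I_i|/D$. That subinterval contains at least $\nu/D$ grid points. Therefore
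\begin{equation}\label{stab}
|c_m|^2\le D\sum_{i=m-k}^mE_i .
\end{equation}

Let $u$ minimize the objective over the box $\mathcal B=\{\max_m|c_m|\le r\}$. Every spline in $\mathcal B$ is bounded by $r$, so \eqref{quad} applies. Fix $i_0$, and for integers $R\ge0$ put $\Phi(R)=\sum_{|i-i_0|\le R}E_i$. Obtain $u^\circ\in\mathcal B$ by setting $c_m=0$ for $i_0-R\le m\le i_0+R+k$.

Then $u^\circ=0$ on $I_i$ for $|i-i_0|\le R$, and $u^\circ=u$ on $I_i$ for $|i-i_0|>R+k$. There are at most $2k$ other intervals. On them, each surviving B-spline is supported on intervals with $R<|i-i_0|\le R+2k$. By \eqref{stab}, $|u^\circ|^2\le D\{\Phi(R+2k)-\Phi(R)\}$ there. Compare the objective at $u$ and $u^\circ$, cancel the intervals with $|i-i_0|>R+k$, and use \eqref{quad}. This gives
\[
\tfrac12\underline f\,\Phi(R)\le D\{\Phi(R+2k)-\Phi(R)\}+D(R+1)\chi_n^2r^2 .
\]
Rearranging and using monotonicity, for a constant $\vartheta<1$,
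\[
\Phi(R)\le\vartheta\,\Phi(R+2k+1)+D(R+1)\chi_n^2r^2 .
\]
Since $\Phi$ is bounded in $R$, iteration gives $E_{i_0}=\Phi(0)\le D\chi_n^2r^2$. As $i_0$ is arbitrary, \eqref{stab} gives $\max_m|c_m|\le D\chi_nr$.

When $D\chi_n<1$, every minimizer over $\mathcal B$ is thus interior, and by convexity is a global minimizer. The set of global minimizers is convex and does not meet the boundary of $\mathcal B$, so it lies inside $\mathcal B$. Hence $\sup|\hat u|\le D\chi_nr$ on this event, which proves the claim.
\end{proof}

\begin{lemma}\label{l:emp}
Assume Conditions \ref{c1}--\ref{c2}.
\begin{enumerate}
\item[(i)] Uniformly over functions $\zeta(x,y)$ with $|\zeta|\le D|\tilde z|$, and over $\lambda\ge0$ in a bounded set,
\begin{equation}\label{chern}
\Pb\big((\E_n-\E)\zeta\ge ar\big)\le\exp\big[-t\{\lambda a-\lambda^2\Var(\zeta)/2-o(1)\}\big].
\end{equation}
Consequently $(\E_n-\E)\zeta=O_e(r)$, and it is $o_e(r)$ if $\Var(\zeta)\to0$.
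\item[(ii)] $\sup|U|=O_e(r)$. If $\epsilon_n\to0$, then $\sup_{|\tau-\tau'|\le\epsilon_n}|U(\tau)-U(\tau')|=o_e(r)$.
\item[(iii)] For each fixed $R$,
\[
\sup_{\tau\in\Delta,\,|u|\le Rr}\big|M_\tau(u)+u^TJ_\tau U(\tau)-\tfrac12u^TJ_\tau u\big|=o_e(r^2).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $X=\zeta-\E\zeta$. Then $|X|\le D|z|$ and $r|X|\le D$. From $e^v\le1+v+v^2e^{|v|}/2$,
\[
\E e^{\lambda rX}\le1+\tfrac12\lambda^2r^2\big[\Var(\zeta)+D\E\{|z|^2(1\wedge r|z|)\}\big].
\]
The last expectation is $o(1)$ by \eqref{ui}. Chernoff's bound and $nr^2=t$ give \eqref{chern}. Apply it to $\pm\zeta$. Taking $\lambda=1$ and $a$ large gives the $O_e$ bound. Taking $a$ fixed and $\lambda$ large gives the $o_e$ bound.

(ii) Apply (i) to the coordinates of $\tilde Z(\tau)$ and of $\tilde Z(\tau)-\tilde Z(\tau')$, for the polynomially many points and nearby pairs in $\mathcal T$. By Lemma \ref{l:pop}(ii), the means are $o(r)$ and the variances of the differences are $o(1)$.

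(iii) For $\tau\in\mathcal T$, put $e=y-\tilde z^T\theta(\tau)$. The identity of \citet{knight} gives
\[
M_\tau(u)=-u^TJ_\tau U(\tau)+\E_nk_\tau(u),\qquad k_\tau(u)=\int_0^{\tilde z^Tu}\{\one(e\le v)-\one(e\le0)\}dv .
\]
Conditioning on $x$ and using Condition \ref{c2}, we obtain, for $|u|\le Rr$,
\[
\big|\E k_\tau(u)-\tfrac12u^TJ_\tau u\big|\le Dr^2\E\big[|z|^2\{\mu(Rr|z|)+\one(|x|>1/r)\}\big]=o(r^2).
\]
Also $0\le k_\tau(u)\le|\tilde z^Tu|\one(|e|\le|\tilde z^Tu|)$. Thus $\zeta=k_\tau(u)/r$ satisfies $|\zeta|\le R|\tilde z|$ and
\[
\E\zeta^2\le R^2\E\{|z|^2(1\wedge2\bar fRr|z|)\}=o(1).
\]
By (i), $(\E_n-\E)k_\tau(u)=o_e(r^2)$. This holds simultaneously over $\mathcal T$ and an $n^{-2}$-net of the disc $|u|\le Rr$.

On this disc, $M_\tau(u)$ is Lipschitz in $(\tau,u)$ with constant $D/r$. This follows from $\rho_\tau(v)=\tau v+(-v)_+$, the bound $|\tilde z|\le D/r$, and the Lipschitz property of $\theta$. The approximating quadratic has the same Lipschitz bound in $u$ and depends on $\tau$ only through $\pi\tau$. The discretization error is at most $Dr^{-1}n^{-2}=o(r^2)$.
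\end{proof}

\begin{lemma}\label{l:pop}
Assume Conditions \ref{c1}--\ref{c2}.
\begin{enumerate}
\item[(i)] The matrices $H(v)=\E\{zz^Tp_{y|x}(z^Tv)\}$ are uniformly equicontinuous in $v\in\R^2$. The minimizer $\theta(\tau)$ is unique, and $|\theta(\tau)-\theta(\tau')|\le|\tau-\tau'|/\underline f$.
\item[(ii)] Uniformly on $\Delta$, $|\tilde Z|\le|\tilde z|/\underline f$, $\E\tilde Z=o(r)$ and $\E|\tilde Z-Z|^2=o(1)$. Also $\E|Z(\tau)-Z(\tau')|^2\to0$ uniformly as $|\tau-\tau'|\to0$.
\item[(iii)] Choose $u_m\in\supp B_m$ and put $\Pi v=\sum_mv(u_m)B_m$. Then
\[
\sup_\Delta|\Pi v-v|\le\sup_{|\tau-\tau'|\le(k+1)h_n}|v(\tau)-v(\tau')|.
\]
In particular, $a_n\le(k+1)h_n/\underline f$.
\end{enumerate}
\end{lemma}

\begin{proof}
Splitting at $|z|=\epsilon^{-1/2}$ and using Condition \ref{c1} shows that, for bounded nondecreasing $g\ge0$ with $g(0+)=0$,
\begin{equation}\label{ui}
\sup_{n,j}\E\{|z|^2g(\epsilon|z|)\}\to0\qquad\text{as }\epsilon\downarrow0 .
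\end{equation}
Taking $g=\mu$ gives the equicontinuity of $H$. The population loss is convex, with gradient $\E\{zF_{y|x}(z^Tv)\}-\tau e_1$ and Hessian $H(v)$. The Hessian is positive definite at a minimizer, so that minimizer is unique. The inverse function theorem gives $\theta'(\tau)=J(\tau)^{-1}e_1$, which proves (i).

The first-order condition is $\E Z=0$, and $|\tilde Z-Z|\le D|z|\one(|x|>1/r)$. Hence
\[
|\E\tilde Z|\le Dr\E\{x^2\one(|x|>1/r)\}=o(r),\qquad\E|\tilde Z-Z|^2=o(1).
\]
Given $x$, the indicators in $Z(\tau)$ and $Z(\tau')$ differ with probability at most $1\wedge D|z||\tau-\tau'|$. Together with \eqref{ui} and the equicontinuity of $J^{-1}$, this proves (ii).

For (iii), note that $\Pi v(\tau)$ is a convex combination of values of $v$ at points within $(k+1)h_n$ of $\tau$.
\end{proof}

\subsection{Proofs of Propositions \ref{p1} and \ref{p2}}

\begin{proof}[Proof of Proposition \ref{p1}]
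We follow the eigenvalue argument of \citet{fansong}. Put $\lambda=\lambda_{\max}(\Sigma)$. For any square-integrable $X$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{bessel}
\sum_j(\E x_jX)^2\le\lambda\E X^2 .
\end{equation}
The variable $y'=F_y(y)$ is uniform. Let $m_j(\tau)=\E\{x_j\one(y'\le\tau)\}$. The gradient of the $j$th population loss at $(Q_y(\tau),0)^T$ is $(0,m_j(\tau))^T$.

By Lemma \ref{l:pop}(i), there is $c_2\in(0,1]$ such that the Hessian has eigenvalues at least $\underline f/2$ within distance $c_2$ of $\theta_j(\tau)$. Integrating it along the segment from $\theta_j(\tau)$ to $(Q_y(\tau),0)^T$ gives
\begin{equation}\label{grad}
|m_j(\tau)|\ge\tfrac12\underline f\,(|f_j(\tau)|\wedge c_2).
\end{equation}
By \eqref{bessel}, $\sum_j\||f_j|\wedge c_2\|_2^2\le D\lambda$. For each $j$, either $|f_j|\ge c_2$ on the whole grid, or the Lipschitz property gives $\sup|f_j|\le c_2+1/\underline f$. In both cases $\|f_j\|_2>\delta$ implies $\||f_j|\wedge c_2\|_2\ge\delta/D$. This proves the first bound.

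For the second we use the Rademacher--Menshov dyadic decomposition. If $\|f_j\|_\infty>\delta$, then \eqref{grad} gives $|m_j(\tau)|\ge c_3\delta$ for some $\tau$, where $c_3=\underline fc_2/2$. Choose an integer $1\le R\le D\log(2/\delta)$ with $2^{-R/2}\le c_3\delta/2$. Rounding $\tau$ down to a multiple of $2^{-R}$ changes $m_j$ by at most $2^{-R/2}$. The rounded interval $(0,\tau]$ is a disjoint union of at most $R$ dyadic intervals. Therefore
\[
c_3^2\delta^2/4\le R\sum_I[\E\{x_j\one(y'\in I)\}]^2,
\]
where $I$ ranges over all dyadic intervals of levels $1,\dots,R$. By \eqref{bessel}, the right side summed over $j$ is at most $\lambda R^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p2}]
Let $\mathcal G$ be the set of absolutely continuous $G$ on $[0,1]$ with $G(0)=G(1)=0$ and $\int_0^1G'^2\le1$. Such functions satisfy $G(\tau)=\int_0^1G'(u)\{\one(u\le\tau)-\tau\}du$. The functions in braces have mean zero and inner products $\tau\wedge\tau'-\tau\tau'$. Hence
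\[
(w^TK_Fw)^{1/2}=\sup_{G\in\mathcal G}w(Q'G).
\]
Since $|w|_1\le1$ on $\mathcal W_q$, it follows that $\sigma_{j,q}=\sup_{\mathcal G}\|Q'G\|_q+o(1)$. The set $\mathcal G$ is bounded and equicontinuous, so this converges to $\sup_{\mathcal G}\|Q'G\|_{L^q}$. Among extensions of $\phi/Q'$ from $\Delta$ that vanish at $0$ and $1$, the linear extension minimizes $\int G'^2$, with value $I_F(\phi)^2$. Smooth functions are dense in $\mathcal G$, so the limit is $\sigma_q(F)$.

The formulas for $q=2$ and $q=\infty$ follow by maximizing $w^TK_Fw$ over $\mathcal W_q$ and letting $L\to\infty$. For $q=1$, positivity of $K_F$ puts the maximum at $w_\ell=1/L$. The limit is $|\Delta|^{-2}\iint_{\Delta^2}K_F$. This equals $\Var(\tilde y)/|\Delta|^2$, since $\tilde y=Q(\Delta_l)+\int_\Delta\one\{F(y)>\tau\}Q'(\tau)d\tau$.

Finally, take $\Delta_l=u_1<\dots<u_m=\Delta_u$. Put $u_0=0$, $u_{m+1}=1$, $G=\phi/Q'$ on $\Delta$, and $G(0)=G(1)=0$. Inverting the Brownian bridge covariance matrix gives, over signed measures on $\{u_1,\dots,u_m\}$,
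\[
\sup_{w\neq0}\frac{w(\phi)^2}{w^TK_Fw}=\sum_{i=0}^m\frac{\{G(u_{i+1})-G(u_i)\}^2}{u_{i+1}-u_i}.
\]
The sum tends to $I_F(\phi)^2$ as the partition is refined. Fix a maximizing $w$ and move its atoms to the nearest grid points. Let $n\to\infty$, then $\eta\downarrow0$, and then refine the partition. This gives the claimed lower limit.
\end{proof}

\subsection{Proofs of Theorem \ref{t4} and Corollary \ref{cor}}

We use two classical results.
\begin{itemize}
\item Kolmogorov's lower exponential bound \citep[Theorem 5.2.2]{stout}. For each $\epsilon>0$ there are $u_0,c_*>0$ with the following property. If $X_i$ are independent and centered, with total variance $a^2$ and $|X_i|\le ca$, then $\Pb(\sum X_i>ua)\ge e^{-(1+\epsilon)u^2/2}$ whenever $u\ge u_0$ and $uc\le c_*$.
\item Negative association \citep{joagdev}. A uniformly permuted fixed vector is negatively associated, and so is a union of independent negatively associated vectors. Nonincreasing functions of disjoint sets of its coordinates are then nonpositively correlated.
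\end{itemize}

\begin{proof}[Proof of Theorem \ref{t4}]
\emph{Construction.} Extend $\phi/Q'$ to $G\in C_c^\infty(0,1)$, and put $\iota^2=\int_0^1G'^2$. Smoothing the linear extension outside $\Delta$ makes $\iota$ arbitrarily close to $I_F(\phi)$. If $A<1$, choose $G$ so that $A\iota/I_F(\phi)=1-\varepsilon$ for some $\varepsilon\in(0,1)$. Extend $\phi$ as $Q'G$.

For small $|\xi|$, the function $Q+\xi\phi$ has positive derivative. It is the quantile function of a law $F_\xi$ with density $p_\xi$. The function $\log(p_\xi/p_0)$ is smooth in $(\xi,y)$ and vanishes for $y$ outside a fixed compact interval. Differentiating $F_\xi(Q(u)+\xi\phi(u))=u$ gives
\begin{equation}\label{score}
\partial_\xi F_\xi(y)|_{\xi=0}=-G(F(y)),\qquad\partial_\xi\log p_\xi(y)|_{\xi=0}=-G'(F(y)).
\end{equation}
Write $b=b_n$, and put
\[
s=1\vee\lfloor s_n/\log^3p\rfloor,\qquad T_0=s\wedge2\sqrt{s\log n}.
\]
Then $b(T_0+1)\to0$. For $s=1$ this is $b\to0$; otherwise $b^2T_0^2\le D/\log p$.

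For a set $S$ of covariates, let $T_S=\sum_{j\in S}x_j$. Under the auxiliary law $\tilde P_S$, the vector $\mathbf x$ is uniform on $\{-1,1\}^p$, and $y$ given $\mathbf x$ has density $p_\xi$ with $\xi=b[T_S]_{T_0+1}$. For $|S|=s$, let $P_S$ be $\tilde P_S$ conditioned on $|T_S|\le T_0$, and let $\mathcal P_n=\{P_S:|S|=s\}$. By Hoeffding's inequality, the excluded event has probability at most $2n^{-2}$. The two laws of the whole sample are thus within $2/n$ in total variation.

\emph{Part (a).} Under $P_S$, the conditional quantile function is $Q+bT_S\phi$. Thus \eqref{model} holds with active set $S$, and the other covariates are independent of $y$. Every covariate is symmetric. The off-diagonal covariances are $O(n^{-2})$ within $S$ and zero elsewhere. Hence $\lambda_{\max}(\Sigma)\to1$ and $\E T_S^2/s\to1$.

Each density $p_{y|x_j}$ is a mixture of the $p_\xi$ with $|\xi|\le bT_0$. It converges uniformly to $p_0$, together with its derivative. Since $x_j$ is binary, $g_j\pm f_j$ are the conditional quantile functions $Q_\pm$ given $x_j=\pm1$, and these converge to $Q$ uniformly on $\Delta$. So $J_j(\tau)$ converges uniformly to $1/Q'(\tau)$ times the identity. Given $x_j$, the factors $\psi_\tau$ and $\psi_{\tau'}$ in $Z_j$ are centered and have covariance $\tau\wedge\tau'-\tau\tau'$. This proves Conditions \ref{c1}--\ref{c2} and $K_j\to K_F$.

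For $j\in S$, let $F_\pm$ be the two conditional distribution functions. Exchangeability, $\E T_S=0$ and \eqref{score} give, uniformly in $v$,
\[
F_+(v)-F_-(v)=2\E\Big[\frac{T_S}s\{F_{bT_S}(v)-F(v)\}\Big]=-2bG(F(v))+o(b).
\]
Since $F_+(Q_+)=F_-(Q_-)=\tau$, we get $F_+(Q_+)-F_+(Q_-)=2bG(\tau)+o(b)$. The mean value theorem yields $f_j=(Q_+-Q_-)/2=b\phi+o(b)$.

\emph{Part (b).} By (a) and Proposition \ref{p2}, for all sufficiently small fixed $\eta$,
\[
\liminf_n\min_{j\in S}\|f_j\|_{K_j,\eta}/\omega_n>1 .
\]
The norm increases as $\eta$ decreases, so the same holds for $\eta_n$. Apply Theorem \ref{t3}.

\emph{Part (c).} It suffices to show that $\Pb(S\subseteq\hat\M)\to0$ when $S$ is a uniform $s$-subset and the sample is drawn from $\tilde P_S$. For $j\in S$, define
\[
V_j=\log\frac{d\tilde P_S^{\otimes n}}{d\tilde P_{S\setminus\{j\}}^{\otimes n}},\qquad u_1=\sqrt{2\log s},\qquad u_2=\sqrt{2\log(p/d_n)} .
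\]
For any number $v$, a change of measure gives
\begin{equation}\label{change}
\begin{aligned}
\E|\{j\in S\cap\hat\M:V_j\le v\}|
&\le e^v\binom ps^{-1}\sum_{|S'|=s-1}\ \sum_{j\notin S'}\tilde P_{S'}^{\otimes n}(j\in\hat\M)\\
&\le\frac{e^vsd_n}{p-s+1}\le2s\,e^{v-u_2^2/2}.
\end{aligned}
\end{equation}
Let $a=\sqrt n\,b\iota$. Since $u_2^2\asymp\log p$ and $\log(s_n/s)=O(\log\log p)$,
\[
a=(1-\varepsilon)(u_1+u_2)+o(u_2).
\]

Each summand of $V_j$ has the form $\ell=\log(p_\xi/p_{\xi'})(y)$, where $\xi,\xi'=o(1)$ and $|\xi-\xi'|\le b$. Equality holds when $|T_S|\le T_0$. By \eqref{score}, $\ell=(\xi-\xi')\{-G'(F(y))+o(1)\}$ uniformly, so $\E\ell^2=b^2\{\iota^2+o(1)\}$. Expanding $\E e^{-\ell}=1$ gives $\E\ell=\E\ell^2/2+O(b^3)$. Therefore
\begin{equation}\label{mom}
\E V_j=\tfrac12a^2\{1+o(1)\},\qquad\Var(V_j)=O(a^2).
\end{equation}
The ratio $u_1/u_2$ is bounded, and by passing to subsequences we may assume that it converges.

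Suppose first that $u_1/u_2\to0$. Take $v=(1-\varepsilon)u_2^2/2$. By \eqref{mom} and Chebyshev's inequality, $\Pb(V_j>v)\to0$. Then \eqref{change} gives
\[
\Pb(S\subseteq\hat\M)\le s^{-1}\E|S\cap\hat\M|\le o(1)+2e^{-\varepsilon u_2^2/2}\to0 .
\]

Suppose now that the limit is positive. Then $\log s\asymp\log p\asymp\log n$ and $T_0/s\to0$. Take $u=(1-\varepsilon)u_1$ and $v=a^2/2-au$. We show that $Y=|\{j\in S:V_j\le v\}|$ is large.

Let $T_{(i)}$ be the value of $T_S$ in observation $i$, and let $\mathcal F$ be generated by $S$ and all pairs $(y_i,T_{(i)})$. Given $\mathcal F$, the rows $(x_{ij})_{j\in S}$ are independent, and each is a uniformly permuted sign vector. A function of one sign is affine, so
\[
V_j=\sum_{i=1}^n(\alpha_i+\beta_ix_{ij}),
\]
where $\alpha_i,\beta_i$ are $\mathcal F$-measurable and do not depend on $j$. Here $|\beta_i|\le Db$, and $\beta_i=b\{-G'(F(y_i))+o(1)\}$ when $|T_{(i)}|\le T_0$. By \eqref{mom} and the law of large numbers, respectively,
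\[
\E(V_j\mid\mathcal F)=\tfrac12a^2+o_P(a^2),\qquad
\Var(V_j\mid\mathcal F)=\sum_i\beta_i^2\big(1-T_{(i)}^2/s^2\big)=a^2\{1+o_P(1)\}.
\]
We have $a\asymp u\asymp u_2\to\infty$ and $ub/a\to0$. Kolmogorov's bound, applied conditionally, gives
\[
\pi_n:=\Pb(V_j\le v\mid\mathcal F)\ge\exp\{-u^2/2-o_P(u_2^2)\}.
\]
As $s=e^{u_1^2/2}$, the conditional mean $\E(Y\mid\mathcal F)=s\pi_n$ tends to infinity in probability. The array $(\beta_ix_{ij})_{i\le n,\,j\in S}$ is conditionally negatively associated, so $\Var(Y\mid\mathcal F)\le s\pi_n$. With probability tending to one, therefore,
\[
Y\ge s\pi_n/2\ge Y_0:=s\exp(-u^2/2-\varepsilon u_2^2/4).
\]
If $S\subseteq\hat\M$, the count in \eqref{change} equals $Y$. Markov's inequality now yields
\[
\Pb(S\subseteq\hat\M)\le o(1)+\frac{2se^{v-u_2^2/2}}{Y_0}
=o(1)+2\exp\Big\{\frac{(a-u)^2-u_2^2}2+\frac{\varepsilon u_2^2}4\Big\}.
\]
Since $a-u=(1-\varepsilon)u_2+o(u_2)$, the exponent is at most $-\{\varepsilon/4-o(1)\}u_2^2$. This proves (c).
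\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Choose $\phi$ with $\|\phi\|_{L^q}>(1-\varepsilon/3)\sigma_q(F)I_F(\phi)$, and take $A=1-\varepsilon/3$ in Theorem \ref{t4}. Use $\lceil\sqrt n\rceil$ equal knot intervals and $L=n$. By part (a) and Proposition \ref{p2}, $\max_j\sigma_{j,q}\to\sigma_q(F)$, and eventually $\|f_j\|_q\ge(1-\varepsilon)\sigma_q(F)\omega_n$ for every active $j$. Part (c) gives the conclusion.
\end{proof}

\end{document}
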